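# Diffusion laws are Lipschitz images of a Gaussian, but not always by a normalizing flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** Normalizing flow surrogates represent the final state of a $d$-dimensional stochastic differential equation (SDE) as a function of the initial state and of $d$ Gaussian variables. The convergence theory of pseudo-reversible flows assumes that an exact Lipschitz map of this kind exists. We prove that one does exist if $d+1$ Gaussian variables are used, and that it is Lipschitz in the initial state as well. This holds for uniformly elliptic autonomous SDEs with bounded Lipschitz coefficients, and for SDEs with additive or kinetic noise and Lipschitz drift. For every $d\ge2$ the number $d+1$ is optimal, even among smooth SDEs arbitrarily close to Brownian motion. A second example has no Lipschitz encoder–decoder pair in any latent dimension. The construction also applies to heat kernels with measurable coefficients. It further shows that a density whose score grows at most linearly is a Lipschitz image of a Gaussian if and only if it satisfies a logarithmic Sobolev inequality.

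## 1. Introduction

Particle simulations in plasma physics and fluid transport integrate the same SDE many times, once for each initial distribution of interest. A generative surrogate replaces the integration by one evaluation of a map $G(x_0,Z)$, where $x_0$ is the initial state and $Z$ is Gaussian. Yang, Wang, del-Castillo-Negrete, Cao and Zhang [1] train such a map with $Z\in\mathbb R^d$, together with an approximate inverse, and call the pair a pseudo-reversible normalizing flow. Related conditional flows appear in [2, 3, 4]. The analyses in [1, 2] assume that the target law is carried to a Gaussian by a diffeomorphism with bounded derivative and with Jacobian determinant bounded away from zero. The inverse of such a map is an exact Lipschitz generator. Whether the law of an SDE has one is not addressed.

The theory of Lipschitz transport does not answer this question. Caffarelli's theorem [5], the heat flow map of Kim and Milman [6], and their extensions [7] treat strongly log-concave targets and suitable perturbations of them. The bi-Lipschitz flows of [9] rest on regularity of the score. The Brownian transport map [8] uses infinitely many Gaussian variables. So does the solution map of the SDE itself, which is Lipschitz for additive noise but generally not for multiplicative noise. On the negative side, the obstruction in [10] comes from the topology of the support, whereas the laws considered here are positive everywhere and lie between two Gaussians.

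We answer the question in three parts. First, we construct an exact generator with $d+1$ latent variables that is jointly Lipschitz in the initial state and the noise. No convexity or smallness is assumed. Second, we show that $d$ latent variables are not enough, so the assumption of [1] can fail at every time for a smooth perturbation of Brownian motion. Third, we show that the encoder cannot be kept: for another smooth SDE, no number of extra variables gives a Lipschitz pseudo-reversible pair.

Section 2 describes the equations and the classical estimates that we use. Section 3 states the results and explains the generator's structure. Section 4 proves existence. Section 5 contains the two counterexamples and some applications.

## 2. Problem setting

Let $d\ge2$ and $T>0$, let $\mathcal D\subset\mathbb R^d$ be bounded, and consider
$$X_t=X_0+\int_0^t b(s,X_s)\,ds+\int_0^t\sigma(s,X_s)\,dW_s,\qquad X_0\in\mathcal D. \tag{2.1}$$
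Write $\gamma_m$ for the standard Gaussian measure on $\mathbb R^m$. An *exact generator with $m$ latent variables* is a map $G:\mathcal D\times\mathbb R^m\to\mathbb R^d$ such that $G(x_0,Z)$, with $Z\sim\gamma_m$, has the law of $X_T$ given $X_0=x_0$. For every initial distribution and every bounded observable $F$, the quantity of interest is then
$$\mathbb E F(X_T)=\mathbb E F(G(X_0,Z)),\qquad Z\text{ independent of }X_0. \tag{2.2}$$

Lipschitz images of a Gaussian have Gaussian tails, which excludes equations such as geometric Brownian motion. We consider three classes.

- **(E)** The coefficients $b,\sigma$ are time-independent, bounded and Lipschitz, and $\sigma\sigma^\top$ is uniformly positive definite.
- **(A)** The drift is Lipschitz in $x$ uniformly in $t$, and $b(\cdot,0)$ is bounded. Either $\sigma$ is a constant invertible matrix, or the equation is kinetic: $X=(X^1,X^2)$, $dX^1=X^2dt$ and $dX^2=b_2(t,X)dt+\sigma_0dW$, with $\sigma_0$ constant and invertible.
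- **(D)** In place of Eq. (2.1), $X$ is the diffusion associated with $\operatorname{div}(\mathsf A(x)\nabla)$, where $\mathsf A$ is measurable, symmetric, bounded and uniformly positive definite.

Put $\mathcal G_\Lambda(t,v)=\Lambda t^{-d/2}e^{-|v|^2/(\Lambda t)}$. In classes (E) and (D), the theorems of Nash and Aronson [11, 12] give $\Lambda\ge1$ and $\alpha\in(0,1]$ such that, for $0<t\le2T$, the transition density satisfies
$$\mathcal G_{1/\Lambda}(t,y-x)\le p_t(x,y)\le \mathcal G_\Lambda(t,y-x), \tag{2.3}$$
$$|p_t(x,y)-p_t(x,y')|\le (|y-y'|/\sqrt t)^\alpha\,\mathcal G_\Lambda(t,y-x)\quad\text{if }|y-y'|\le\sqrt t. \tag{2.4}$$
In class (D) these constants depend only on $d$ and the ellipticity bounds. In class (E) the parametrix method [13] also gives
$$|\nabla_xp_t(x,y)|\le t^{-1/2}\mathcal G_\Lambda(t,y-x). \tag{2.5}$$
In class (A) we use two consequences of [14, Theorem 1.1]. If $p_{s,t}$ is the transition density from time $s$ to time $t$, then for $x$ in a bounded set
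$$\Lambda^{-1}e^{-\Lambda|y|^2}\le p_{0,T}(x,y)\le\Lambda e^{-|y|^2/\Lambda},\qquad\text{and}\qquad \sup p_{t,T}\le\Lambda(T-t)^{-d}. \tag{2.6}$$

Throughout, $\langle x\rangle=(1+|x|^2)^{1/2}$. The positive constants $c,C$ may change from line to line, and $f\asymp g$ means $cf\le g\le Cf$.

## 3. The Lipschitz generator

### 3.1. Main results

**Theorem 3.1.** *In classes (E) and (A) there is an exact generator with $d+1$ latent variables such that*
$$|G(x_0,z)-G(x_0',z')|\le C\,(|x_0-x_0'|+|z-z'|).$$
*Here $C$ depends only on $d$, $T$, $\mathcal D$ and the bounds on the coefficients. In class (D), for every $T$ and $x_0$, the density $p_T(x_0,\cdot)$ is the image of $\gamma_{d+1}$ under a $C\sqrt T$-Lipschitz map, where $C$ depends only on $d$ and the ellipticity bounds.*

A probability measure $\mu$ satisfies a logarithmic Sobolev inequality (LSI) if $\operatorname{Ent}_\mu(\phi^2)\le C\int|\nabla\phi|^2d\mu$ for all smooth $\phi$. Lipschitz images of Gaussians inherit this inequality from [15]. The next theorem is a converse.

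**Theorem 3.2.** *Let $\mu$ have a positive $C^1$ density $\pi$ on $\mathbb R^d$ with $|\nabla\log\pi(x)|\le C\langle x\rangle$. The following are equivalent:*

1. *$\mu$ satisfies an LSI;*
2. *$\mu$ is a Lipschitz image of $\gamma_m$ for some $m$;*
3. *$\mu$ is a Lipschitz image of $\gamma_{d+1}$.*

**Theorem 3.3.** *For every $d\ge2$ there are SDEs in class (E), with scalar $\sigma$ and with all derivatives of the coefficients bounded, that have the following properties.*

*(a) Given $\varepsilon>0$, one can have $|b|+|\sigma-1|\le\varepsilon$ while, for every $T>0$ and every compactly supported initial distribution, the law of $X_T$ is not a Lipschitz image of $\gamma_d$.*

*(b) For a second SDE, let $\mu$ be the law of $X_T$ given $X_0=0$, for any $T>0$. Let $m\ge1$ and $k\ge0$ be arbitrary. If $h$ is a Lipschitz map carrying $\mu\otimes\gamma_k$ to $\gamma_m$, and $g$ is a Lipschitz map carrying $\gamma_m$ to $\mu$, then*
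$$\limsup_{|x|\to\infty}\frac{|g(h(x,0))-x|}{|x|}\ge\frac13 .$$

### 3.2. The generator's architecture

Roughly speaking, a Lipschitz generator must make the latent sphere of radius $r$ cover the set where the target density is about $e^{-r^2/2}$. For a diffusion this level set can be fractal over many scales, and then a sphere of dimension $d-1$ is too small. We prove that the level set is always porous, so that its dimension is strictly less than $d$. A sphere of dimension $d$ therefore has room to spare.

The generator is built in three steps. A tree-valued map, in the spirit of Kaufman's map of a cube onto a square [16], sends about the right mass to each small region. A zigzag spreads this mass into a Lipschitz density. Two flows then remove the remaining error.

## 4. Existence analysis of the generator

The construction uses only the following properties of the target.

**Assumption 4.1.** The probability densities $\pi_a$ on $\mathbb R^d$, indexed by $a\in\mathbb R^d$, satisfy the following for some $A\ge1$ and $\alpha\in(0,1]$.

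- **(H1)** $A^{-1}e^{-A|x|^2}\le\pi_a(x)\le Ae^{-|x|^2/A}$.
- **(H2)** $|\log\pi_a(x)-\log\pi_a(x')|\le A(\langle x\rangle|x-x'|)^\alpha$ whenever $|x-x'|\le1/\langle x\rangle$. Also $|\log\pi_a(x)-\log\pi_{a'}(x)|\le A\langle x\rangle|a-a'|$.
- **(H3)** If $|x|\ge A$, there is $x'$ with $|x'-x|\le A/\langle x\rangle$ and $\pi_a(x')\ge2\pi_a(x)$.

A single density is regarded as a constant family.

**Theorem 4.2.** *Under Assumption 4.1 there is a map $G:\mathbb R^d\times\mathbb R^{d+1}\to\mathbb R^d$, with Lipschitz constant depending only on $d,A,\alpha$, such that $G(a,\cdot)$ carries $\gamma_{d+1}$ to $\pi_a$ for every $a$.*

Section 4.1 verifies the assumption and deduces Theorems 3.1 and 3.2. Sections 4.2 and 4.3 prove Theorem 4.2.

### 4.1. Tail estimates for the transition density

The two bounds in Eq. (2.3) differ by a factor $e^{C|y-x|^2/t}$, whereas (H2) and (H3) concern bounded ratios. For smooth coefficients, bounds on logarithmic derivatives go back to Sheu [17]. We avoid smoothness by deleting or inserting a time step in a bridge, as is done with patterns in Kesten's ratio theorem for self-avoiding walks [18].

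**Lemma 4.3.** *Assume Eqs. (2.3) and (2.4) with $T=1$, and put $R=\langle y-x\rangle$. The following hold with $C=C(d,\Lambda,\alpha)$.*

*(a) $|\log p_1(x,y)-\log p_1(x,y')|\le C(R|y-y'|)^\alpha$ if $|y-y'|\le1/R$.*

*(b) If $R\ge C$, there is $y'$ with $|y'-y|\le C/R$ and $p_1(x,y')\ge2p_1(x,y)$.*

*(c) If Eq. (2.5) holds, then $|\nabla_x\log p_1(x,y)|\le CR$.*

*Proof.* Let $J=\lceil2\Lambda^2\rceil$. For $Js\le1$ and all $x',v$, Eq. (2.3) gives
$$e^{|v|^2/(2\Lambda s)}\,\mathcal G_\Lambda(s,v)\le C\,p_{Js}(x',x'+v). \tag{4.1}$$
The $n$-step bridge with time step $s$ is the chain $x=Y_0,Y_1,\dots,Y_n=y$ with density $\prod_ip_s(Y_{i-1},Y_i)/p_{ns}(x,y)$. Write $\xi_i=|Y_i-Y_{i-1}|^2/s$.

*Deleting a step.* Let $N=\lceil\max(R^2,J)\rceil$, $s=1/N$ and $N\le n<2N$, and consider the $(n+1)$-step bridge. The upper bound in Eq. (2.3) and convolution of Gaussians give
$$\mathbb E\exp\Big(\frac1{2\Lambda}\sum_i\xi_i\Big)\le\frac{C^n}{p_{(n+1)s}(x,y)}.$$
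The right side is at most $C^n$, by the lower bound in Eq. (2.3) and $R^2\le n$. Jensen's inequality yields $\mathbb E\sum_i\xi_i\le Cn$, so $\mathbb E(\xi_i+\xi_{i+1})\le C$ for some $i$. By the Chapman–Kolmogorov equation, Eq. (2.3) and Jensen's inequality,
$$\frac{p_{ns}(x,y)}{p_{(n+1)s}(x,y)}=\mathbb E\,\frac{p_s(Y_{i-1},Y_{i+1})}{p_{2s}(Y_{i-1},Y_{i+1})}\ge c\,\mathbb Ee^{-2\Lambda(\xi_i+\xi_{i+1})}\ge c .$$
Iterating gives $p_{1+(J-1)s}(x,y)\le Cp_1(x,y)$. With Eq. (4.1), we obtain
$$\int p_{1-s}(x,v)\,\mathcal G_\Lambda(s,y-v)\,dv+\int\mathcal G_\Lambda(s,v-x)\,p_{1-s}(v,y)\,dv\le Cp_1(x,y).$$
Now apply Eq. (2.4) to the last time step. Since $\sqrt s\asymp1/R$, this gives $|p_1(x,y')/p_1(x,y)-1|\le C(R|y-y'|)^\alpha$ for $|y-y'|\le\sqrt s$. Part (a) follows by subdividing the segment $[y,y']$. Applying Eq. (2.5) to the first time step gives (c).

Chaining (a) along a segment also gives, for all $y'$,
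$$p_1(x,y')\le p_1(x,y)\exp\big(C(1+R|y'-y|+|y'-y|^2)\big). \tag{4.2}$$

*Inserting time.* Let $M$ be a large constant, and let $R$ be large in terms of $M$. Now take $n=\lceil R^2/M\rceil$, $s=1/n$ and $\tau=(J-1)s$. For the $n$-step bridge and each $i$, Eq. (4.1) gives
$$\frac{p_{1+\tau}(x,y)}{p_1(x,y)}=\mathbb E\,\frac{p_{Js}(Y_{i-1},Y_i)}{p_s(Y_{i-1},Y_i)}\ge c\,\mathbb Ee^{\xi_i/(2\Lambda)} .$$
Every path satisfies $n^{-1}\sum_i\xi_i\ge s|y-x|^2\ge M/4$. Averaging over $i$ and using convexity, we get
$$ce^{M/(8\Lambda)}\,p_1(x,y)\le p_{1+\tau}(x,y)\le\int p_1(x,y')\,\mathcal G_\Lambda(\tau,y-y')\,dy'.$$
Substitute $v=R(y'-y)$ and note that $M/2\le R^2\tau\le JM$. By Eq. (4.2), the region $|v|>M'$ contributes at most $p_1(x,y)$ once $M'$ and $R$ are large in terms of $M$. The remaining region contributes at most $C\max_{|y'-y|\le M'/R}p_1(x,y')$, with $C$ independent of $M$. Choosing $M$ so that $ce^{M/(8\Lambda)}\ge1+2C$ proves (b). ∎

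**Lemma 4.4.** *If a density $\pi$ satisfies (H1), (H2) and an LSI, then it satisfies (H3) after $A$ is enlarged. The new value depends only on $d,A,\alpha$ and the LSI constant.*

*Proof.* Let $\mu=\pi\,dx$ and $B_j=B(x,jM/|x|)$ for $1\le j\le J$. If $|x|$ is large in terms of $M$ and $J$, then $\mu(B_J)\le e^{-|x|^2/(8A)}$.

Take $\phi$ equal to $1$ on $B_j$ and supported in $B_{j+1}$, with $|\nabla\phi|\le|x|/M$. By Jensen's inequality, $\operatorname{Ent}_\mu(\phi^2)\ge\log(1/\mu(B_{j+1}))\int\phi^2d\mu$. The LSI therefore gives $\mu(B_j)\le CM^{-2}\mu(B_{j+1})$. Fix $M$ so that $\mu(B_{j+1})\ge2\mu(B_j)$. Then, by (H2),
$$\max_{\overline{B_J}}\pi\ge2^{J-1}J^{-d}\inf_{B_1}\pi\ge c\,2^JJ^{-d}\,\pi(x).$$
A large fixed $J$ proves the claim. ∎

**Lemma 4.5.** *In class (A), the densities $p_{0,T}(x,\cdot)$ satisfy (H1)–(H3) with $\alpha=1$, for parameters $x$ in any fixed ball.*

*Proof.* Rescale to $T=1$ and write $p=p_{0,1}$. Condition (H1) is part of Eq. (2.6).

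Let $\delta=|e|+|e'|\le1$, and choose a deterministic path $\eta$ from $e$ to $e'$. Take it affine in the nondegenerate case, and of the form $(\varphi,\dot\varphi)$ with $\varphi$ cubic in the kinetic case. Then $X+\eta$ solves the SDE from $x+e$, with $W$ replaced by $W+\int\beta\,dt$ for an adapted $\beta$ with $|\beta|\le C\delta$. By Girsanov's theorem, for almost every $y$,
$$\frac{p(x+e,y+e')}{p(x,y)}=\mathbb E\Big[\exp\Big(-\int_0^1\beta\cdot dW-\frac12\int_0^1|\beta|^2dt\Big)\,\Big|\,X_1=y\Big].$$

Let $t_j=1-2^{-j}$ and $M_j=\int_{t_j}^{t_{j+1}}\beta\cdot dW$, so that $\mathbb E\exp(c2^jM_j^2/\delta^2)\le2$. Up to time $t_{j+1}$, the conditioned law has density $p_{t_{j+1},1}(X_{t_{j+1}},y)/p(x,y)$ with respect to the original law. By Eq. (2.6) this density is at most $C2^{jd}e^{C|y|^2}$. Jensen's inequality gives
$$\mathbb E\big[\,|M_j|\,\big|\,X_1=y\big]\le C\delta\,2^{-j/2}(j+\langle y\rangle^2)^{1/2}.$$
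Summing over $j$ and using Jensen's inequality again, we get $\log p(x+e,y+e')-\log p(x,y)\ge-C\delta\langle y\rangle$. Exchanging the two points shows that $p$ has a version satisfying (H2).

By Grönwall's lemma, $X_1$ is a Lipschitz function of the Brownian path in the uniform norm. Its law therefore satisfies an LSI, uniformly in $x$ [15]. Lemma 4.4 gives (H3). ∎

*Proof of Theorems 3.1 and 3.2 from Theorem 4.2.* In classes (E) and (A), rescale to $T=1$ and let $P$ be the projection onto a closed ball containing $\mathcal D$. Let $\pi_a$ be the density of $X_1$ given $X_0=Pa$. Lemmas 4.3 and 4.5 verify Assumption 4.1.

In class (D), apply Lemma 4.3 after parabolic rescaling to the single density $T^{d/2}p_T(x_0,x_0+\sqrt T\,\cdot\,)$. Its constants do not depend on $T$ or $x_0$. This proves Theorem 3.1.

In Theorem 3.2 only the implication from 1 to 3 needs proof. The score bound gives (H2) and the lower bound in (H1). An LSI gives Gaussian tails by Herbst's argument [19], and together with (H2) this gives the upper bound in (H1). Lemma 4.4 gives (H3). ∎

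### 4.2. Existence of a coarse generator

Both the Gaussian and $\pi_a$ vary on the length scale $1/\langle x\rangle$. We change variables to make this scale equal to one. In any dimension let $\kappa(x)=\frac12\langle x\rangle x$. This is a diffeomorphism, the singular values of $D\kappa(x)$ lie in $[\langle x\rangle/2,\langle x\rangle]$, and $|\kappa(x)|=|x|^2/2+O(1)$.

Let $w$ and $f_a$ be the densities of the images of $\gamma_{d+1}$ and $\pi_a$ under $\kappa$. Then $|\nabla\log w|\le C$, and we can write
$$w(u)\asymp\langle u\rangle^{-(d+1)/2}e^{-|u|},\qquad f_a(y)=\langle y\rangle^{-(d+1)/2}e^{-V_a(y)}. \tag{4.3}$$
The function $V_a$ differs from $-\log\pi_a\circ\kappa^{-1}$ by a fixed smooth function with gradient $O(1/\langle y\rangle)$. Assumption 4.1 therefore gives:

- **(V1)** $c|y|-C\le V_a(y)\le C\langle y\rangle$.
- **(V2)** $|V_a(y)-V_a(y')|\le C(|y-y'|^\alpha+|y-y'|)$ and $|V_a(y)-V_{a'}(y)|\le C\langle y\rangle^{1/2}|a-a'|$.
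- **(V3)** If $|y|\ge C$, there is $y'$ with $|y'-y|\le C$ and $V_a(y')\le V_a(y)-\frac12$.

Joining the successive points given by (V3) produces a polygonal *descent curve* from $y$, which continues until it enters a fixed ball. After length $t$ along this curve,
$$V_a\le V_a(y)+C-ct. \tag{4.4}$$

Call a function $F_a(u)$ *regular* if it is locally Lipschitz in $(a,u)$, with $|\nabla_uF|\le C$ and $|\nabla_aF|\le C\langle u\rangle^{1/2}$. It suffices to find a regular map $F_a$ that carries $w$ to $f_a$ and satisfies $\langle F_a(u)\rangle\asymp\langle u\rangle$. Indeed, put
$$G(a,z)=\kappa^{-1}\big(F_a(\kappa(z))\big). \tag{4.5}$$
Since $\langle\kappa(z)\rangle\asymp\langle z\rangle^2$, the inner map has local Lipschitz constant at most $C\langle z\rangle$ in $(a,z)$. The outer map contributes a factor at most $C/\langle z\rangle$, so $G$ is Lipschitz.

We first record the porosity of the level sets.

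**Lemma 4.6.** *For every $B\ge1$ there are $C_B,\delta>0$ with the following property. Let $1\le\ell\le\ell'$ and $v\in\mathbb R$. A cube of side $\ell'$ on which (V3) applies contains at most $C_B(\ell'/\ell)^{d-\delta}$ points $y\in\ell\mathbb Z^d$ with $|V_a(y)-v|\le B\ell$.*

*Proof.* Consider a subcube of side $s\ge C\ell$, with $C$ large in terms of $B$. Follow the descent curve from its center for length $s/2$. By Eq. (4.4), the subcube contains a point where $|V_a-v|\ge cs$. Divide it into $M^d$ equal cubes, with $M$ a large constant. By (V2), one of them has $|V_a-v|>B\ell$ throughout. Discard that one, and repeat in the others until the side is below $C\ell$. The bound follows with $M^{d-\delta}=M^d-1$. ∎

**Lemma 4.7.** *There is a regular map $\Gamma_a:\mathbb R^{d+1}\to\mathbb R^d$ with $\langle\Gamma_a(u)\rangle\asymp\langle u\rangle$ such that, for all $a$ and $y$:*

*(i) some $u$ satisfies $|\Gamma_a(u)-y|\le C$ and $|u|\le V_a(y)+C$;*

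*(ii) $\displaystyle\int_{\{|\Gamma_a(u)-y|\le1\}}e^{-|u|}\,du\le Ce^{-V_a(y)}$.*

*Proof.* We choose constants in the following order: $L$ large, an integer $K\ge10$ large, $\epsilon$ and $\lambda$ small, and $n_0$ large. We build one forest for each power of two $n\ge n_0$.

By (V1) and Eq. (4.4), descent curves that start in $\{|y|\le3n\}$ stay in $\{|y|\le C_*n\}$. Take $L\ge1$ larger than the constant $C$ in Eq. (4.4), and so large that
$$|V_a(y)-V_{a'}(y')|\le L\ell \tag{4.6}$$
whenever $\ell\ge1$, $|y|\le C_*n$, $|y-y'|_\infty\le\ell$ and $\sqrt n\,|a-a'|_\infty\le4\ell$.

*Step 1: the forest.* The scales are the powers $\ell=1,K,K^2,\dots$ not exceeding $\epsilon n$. A node $\nu$ of scale $\ell$ is a pair $(a_\nu,y_\nu)\in(\ell/\sqrt n)\mathbb Z^d\times\ell\mathbb Z^d$. Its height is
$$r_\nu=V_{a_\nu}(y_\nu)+10L\ell .$$
The leaves are the nodes of scale $1$ with $n\le|y_\nu|<2n$. We keep only the leaves and their ancestors, defined as follows.

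Suppose $\ell$ is not the largest scale. Follow the descent curve of $V_{a_\nu}$ from $y_\nu$ to the first point $y^*$ where $V_{a_\nu}=r_\nu-10LK\ell$. The parent $\nu'$ is obtained by rounding $(a_\nu,y^*)$ to the nearest node of scale $K\ell$. Let $\Pi_\nu$ be this piece of curve, followed by the segment from $y^*$ to $y_{\nu'}$. Eqs. (4.4) and (4.6) give
$$|r_\nu-r_{\nu'}|\le LK\ell,\qquad \operatorname{length}\Pi_\nu\le C_0K\ell,$$
with $C_0$ independent of $K$, and
$$V_{a_\nu}\le r_\nu-9L\ell\quad\text{on }\Pi_\nu. \tag{4.7}$$
The total length from a leaf to the largest scale is at most $2C_0\epsilon n$. For small $\epsilon$, all these paths therefore lie in $\{n/2\le|y|\le3n\}$, the construction is well defined, and $r_\nu\asymp n$.

Nodes of the largest scale are roots. For a root, let $\Pi_\nu$ follow the descent curve until $|y|=\lambda r_\nu$, and then a great circle to $\lambda r_\nu e_1$. Here we use $d\ge2$. This path has length $O(n)=O(\ell)$, it lies where $|y|\asymp n$, and it satisfies Eq. (4.7) when $\epsilon$ and $\lambda$ are small.

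*Step 2: nested boxes.* We give each node a position $\theta_\nu\in\mathbb R^d$. For $(a,r,\theta)\in\mathbb R^d\times\mathbb R\times\mathbb R^d$, set
$$N_\nu=\max\Big\{\frac{\sqrt n\,|a-a_\nu|_\infty}{\ell},\ \frac{|r-r_\nu|}{2L\ell},\ \frac{|\theta-\theta_\nu|_\infty}{\ell}\Big\},\qquad tP_\nu=\{N_\nu\le t\}.$$

Consider first the roots of all the forests. On $3P_\nu$ we have $r_\nu/2\le r\le2r_\nu$. The $(a,r)$-projection of $3P_\nu$ therefore meets those of only boundedly many other roots, all of comparable scale. Placing the roots one at a time, we can make the boxes $3P_\nu$ disjoint, with $|\theta|\le C_1r$ on each of them.

Suppose $\nu'$ has been placed. Each child $\nu$, of scale $\ell$, receives a position in
$$\theta_{\nu'}+5\ell\,\{0,1,\dots,\lfloor K/10\rfloor\}^d .$$
Any such choice gives $2P_\nu\subset P_{\nu'}$. Two children $\nu,\tilde\nu$ have disjoint doubled boxes unless they have the same position and also
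$$\sqrt n\,|a_\nu-a_{\tilde\nu}|_\infty\le4\ell,\qquad|r_\nu-r_{\tilde\nu}|\le8L\ell .$$
These inequalities imply $|V_{a_\nu}(y_{\tilde\nu})-V_{a_\nu}(y_\nu)|\le9L\ell$. We also have $|y_{\tilde\nu}-y_\nu|\le2C_0K\ell$. By Lemma 4.6, for a given $\nu$ at most $CK^{d-\delta}$ siblings satisfy them, with $C$ independent of $K$.

Fix $K$ so that $CK^{d-\delta}<(K/10)^d$. Then positions can be assigned one at a time so that the doubled boxes of siblings are disjoint. This is the step that needs $d$ latent directions in addition to the radius.

*Step 3: the map.* Define $\widetilde\Gamma(a,r,\theta)$ for $r\ge0$ as follows.

- Outside the tripled root boxes, it equals $\lambda re_1$.
- On $3P_\nu\setminus2P_\nu$, for a root $\nu$, it equals $\lambda\big(r_\nu+(N_\nu-2)(r-r_\nu)\big)e_1$.
- On $2P_\nu\setminus P_\nu$, for any node, it traverses $\Pi_\nu$ at constant speed as $N_\nu$ goes from $1$ to $2$.
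- On $P_\nu$ minus the doubled boxes of its children, it equals $y_\nu$.

The pieces agree on their common boundaries, and $|\widetilde\Gamma|\asymp r$. Each $\Pi_\nu$ has length $O(\ell)$. Hence the derivatives in $(r,\theta)$ are bounded, and those in $a$ are $O(\sqrt r)$. For $u=(u_0,u')\in\mathbb R\times\mathbb R^d$, put
$$\Gamma_a(u)=\widetilde\Gamma(a,|u|,2C_1u').$$
This map is regular. On the boxes $|u'|\le|u|/2$. So every $(r,\theta)$ in a box is attained, and for fixed $a$ a doubled box of scale $\ell$ corresponds to a set of $u$ of volume at most $C\ell^{d+1}$.

*Step 4: the two bounds.* For large $|y|$, round $(a,y)$ to a leaf $\nu$, and take $u$ corresponding to $(r_\nu,\theta_\nu)$. Then $\Gamma_a(u)=y_\nu$ and $|u|\le V_a(y)+11L$. For bounded $y$, take $u=0$. This proves (i).

Outside all doubled boxes we have $|\Gamma_a(u)|\le2\lambda|u|$, so $V_a(\Gamma_a(u))\le|u|/2+C$. That region contributes at most $Ce^{-V_a(y)}\int e^{-|u|/2}du$ to (ii).

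On $2P_\nu$ minus the doubled boxes of its children, Eqs. (4.6) and (4.7) give
$$|u|\ge r_\nu-4L\ell\ge V_a(\Gamma_a(u))+\ell .$$
Fix $a$, $y$ and a scale $\ell$. A node of that scale contributes only if $n\asymp|y|$, $|y_\nu-y|\le C\ell$ and $\sqrt n\,|a-a_\nu|_\infty\le2\ell$. There are boundedly many such nodes. The total contribution is at most $Ce^{-V_a(y)}\sum_\ell\ell^{d+1}e^{-\ell}$, which proves (ii). ∎

### 4.3. Exact matching of the density

Let $\omega$ be a smooth probability density supported in the unit ball, in the dimension required. Replace $\Gamma_a$ by $\omega*\Gamma_a$. This moves its values by a bounded amount, and makes $\nabla_u\Gamma$ regular as well. By (V2) and a covering argument, Lemma 4.7 remains valid, and (ii) holds with any fixed radius in place of $1$.

Let $\tau(t)=\operatorname{dist}(t,2\mathbb Z)$. For a large constant $M$, define
$$H_a(u)=\Gamma_a(u)+M\big(\tau(u_1)-\tau(u_0),\dots,\tau(u_d)-\tau(u_0)\big).$$
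This map is regular, and $\langle H_a(u)\rangle\asymp\langle u\rangle$.

**Lemma 4.8.** *The image of $w$ under $H_a$ has a density $q_a\asymp f_a$, and $\log q_a$ is regular.*

*Proof.* Let $Q$ be a unit cube of the integer lattice, and write $w(Q)=\int_Qw$. Use reflections and a translation to choose coordinates $(t,s)\in\mathbb R\times\mathbb R^d$ in which $Q=[0,1]^{d+1}$ and
$$H_a=\Gamma_a+M(s-t\mathbf 1)\quad\text{on }Q,\qquad\mathbf 1=(1,\dots,1).$$
Take $M\ge10\sqrt{d+1}\,\sup|\nabla_u\Gamma|$. By the contraction principle, the equation
$$s=t\mathbf 1+\big(y-\Gamma_a(t,s)\big)/M \tag{4.8}$$
has a unique solution $s=\psi(t,y,a)\in\mathbb R^d$. Differentiating gives $|\partial_t\psi-\mathbf 1|\le1/9$.

Each coordinate of $\psi$ thus increases in $t$ at a rate close to one. The times at which it crosses $0$ and $1$ are locally Lipschitz functions of $(y,a)$. Let $t_-$ be the maximum of $0$ and the crossing times of $0$, and let $t_+$ be the minimum of $1$ and the crossing times of $1$. The image of $w1_Q$ has density
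$$q_{a,Q}(y)=\int_{t_-}^{\max(t_-,t_+)}\frac{w(t,\psi)}{\det\big(MI+D_s\Gamma_a(t,\psi)\big)}\,dt .$$
It follows that
$$q_{a,Q}+|\nabla_yq_{a,Q}|+\langle y\rangle^{-1/2}|\nabla_aq_{a,Q}|\le C\,w(Q),$$
and that $q_{a,Q}$ vanishes unless $y$ is within a bounded distance of $\Gamma_a(Q)$. Summing over $Q$, and using (ii) and Eq. (4.3), we get
$$q_a+|\nabla_yq_a|+\langle y\rangle^{-1/2}|\nabla_aq_a|\le Cf_a .$$

For the lower bound, take $u$ from (i), and let $Q$ contain $u$. If $M$ is large, then $|y-\Gamma_a|\le M/5$ on $Q$. For $t\in[\frac15,\frac45]$ the right side of Eq. (4.8) maps $[0,1]^d$ into itself, so $t_+-t_-\ge\frac35$. Hence $q_a(y)\ge c\,w(u)\ge cf_a(y)$. ∎

The remaining correction uses Moser's flow method [20] and Bogovskii's formula for the divergence equation [21].

**Lemma 4.9.** *(a) There is a regular map $\Phi_a$ with $|\Phi_a(y)-y|\le1$ that carries $\omega*f_a$ to $f_a$.*

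*(b) Let $\rho_a\asymp w$ be probability densities with $\log\rho_a$ regular. There is a regular map $\Psi_a$ with $|\Psi_a(u)-u|\le C$ that carries $w$ to $\rho_a$.*

*Proof.* (a) For $0<s\le1$, set
$$f^s(y)=\int f_a(y-s\eta)\,\omega(\eta)\,d\eta,\qquad v^s(y)=\frac1{f^s(y)}\int\eta\,f_a(y-s\eta)\,\omega(\eta)\,d\eta .$$
Then $\partial_sf^s+\operatorname{div}(f^sv^s)=0$ and $|v^s|\le1$. Derivatives of the two kernels have mean zero, so (V2) gives $|\nabla_yv^s|\le Cs^{\alpha-1}$. It also gives $|\nabla_av^s|\le C\langle y\rangle^{1/2}$. Since $s^{\alpha-1}$ is integrable, Grönwall's lemma shows that the flow from $s=1$ to $s=0$ is regular. This flow is $\Phi_a$.

(b) The function $\phi=w-\rho_a$ has integral zero. Put
$$E(u)=-\int_{\mathbb R^{d+1}}\omega(u-v)\,\frac{v}{|v|^{d+1}}\int_0^\infty\phi\Big(u+t\frac v{|v|}\Big)(|v|+t)^d\,dt\,dv .$$
This is an average, over the centers $u-v$, of radial vector fields. In polar coordinates each has divergence $\phi$, with no point source because $\int\phi=0$. Thus $\operatorname{div}E=\phi$.

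If $|u-v|\le1$, then $|u+tv/|v||\ge|u|+t-2$, so $w(u+tv/|v|)\le Ce^{-t}w(u)$. Derivatives in $u$ and $a$ fall only on $\omega$ and $\phi$. Therefore
$$|E|+|\nabla_uE|+\langle u\rangle^{-1/2}|\nabla_aE|\le Cw .$$
The densities $\rho^s=(1-s)w+s\rho_a$ solve the continuity equation with velocity $E/\rho^s$, which is bounded and regular. Its time-one flow is $\Psi_a$. ∎

*Proof of Theorem 4.2.* By (V2), the density $\bar f_a=\omega*f_a$ is comparable to $f_a$ and has regular logarithm. By Lemma 4.8,
$$\rho_a=w\cdot(\bar f_a/q_a)\circ H_a$$
satisfies the hypotheses of Lemma 4.9(b), and $H_a$ carries it to $\bar f_a$. Hence $F_a=\Phi_a\circ H_a\circ\Psi_a$ carries $w$ to $f_a$. Each of the three maps is regular and preserves $\langle\cdot\rangle$ up to constants, so the same is true of $F_a$. Eq. (4.5) gives $G$. ∎

## 5. Examples and applications

### 5.1. A diffusion that needs $d+1$ latent variables

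We first construct a distance function that is nearly Euclidean but has a sphere of large area. The corrugations are of the kind used by Nash [22].

**Lemma 5.1.** *For $0<\varepsilon<\frac12$ and $k\ge1$, there is a smooth positive function $S_k$ on $\mathbb R^d\setminus\{0\}$ with the following properties. It equals $|x|$ outside a compact subset of $\{\frac12<|x|<2\}$, it satisfies $\big||\nabla S_k|-1\big|<\varepsilon$, and the hypersurface $\{S_k=1\}$ has area at least $k$.*

*Proof.* Suppose $S$ has the first two properties, and $|\nabla S|=1$ on $\Sigma=\{S=1\}$. The function $|x|$ is an example. It suffices to produce another such function for which the area is larger by a factor $1+c\varepsilon^2$.

Choose a coordinate vector $e$ whose tangential part satisfies $\int_\Sigma|e^\top|^2\ge|\Sigma|/2$. Let $\eta=\varepsilon/10$. Let $\chi$ be a smooth cutoff equal to $1$ on $[-1,1]$ and supported in $[-3,3]$, with $0\le\chi\le1$ and $|\chi'|\le1$. For small $\delta$, set
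$$S'=S-\eta\delta\,\chi\big((S-1)/\delta\big)\sin(e\cdot x/\delta).$$
On $\{|S-1|\le3\delta\}$ we have $\big||\nabla S'|-1\big|\le4\eta$. On $\Sigma'=\{S'=1\}$ we have $\nabla S'=\nabla S-\eta\cos(e\cdot x/\delta)\,e$.

The gradient line of $S$ through $x\in\Sigma$ meets $\Sigma'$ at exactly one point $x'$, and $|x'-x|\le2\eta\delta$. The projection $x'\mapsto x$ has Jacobian $(1+O(\delta))\cos\vartheta$, where $\vartheta$ is the angle between the two gradients. Hence
$$|\Sigma'|\ge(1-O(\delta))\int_\Sigma\big(1+c\eta^2|e^\top|^2\cos^2(e\cdot x'/\delta)\big).$$
Replacing $x'$ by $x$ changes the squared cosine by at most $1/10$. By the Riemann–Lebesgue lemma, $\int_\Sigma|e^\top|^2\cos^2(e\cdot x/\delta)$ tends to $\frac12\int_\Sigma|e^\top|^2$. So $|\Sigma'|\ge(1+c\eta^2)|\Sigma|$ for small $\delta$.

To restore the unit gradient, take a smooth $\psi$ supported in $[-\delta',\delta']$, with $\psi(0)=0$, $\psi'(0)=1$ and $|\psi'|\le1$. Put
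$$S''=S'+\psi(S'-1)\big(|\nabla S'|^{-1}-1\big).$$
Then $\{S''=1\}=\Sigma'$, and $|\nabla S''|=1$ there. Where $S''$ differs from $S'$, we have $\big||\nabla S''|-1\big|\le8\eta+O(\delta')<\varepsilon$ for small $\delta'$. ∎

*Proof of Theorem 3.3(a).* Take radii with $R_{k+1}\ge10R_k$, to be chosen below. Let $S(x)=R_kS_k(x/R_k)$ for $R_k/2\le|x|\le2R_k$, and $S(x)=|x|$ elsewhere. Put $\sigma=1/|\nabla S|$. Define $\varrho>0$ by
$$\operatorname{div}\big(\varrho\,S^{1-d}\sigma^2\nabla S\big)=0\quad\text{on }\mathbb R^d\setminus\{0\},\qquad\varrho=1\text{ near }0. \tag{5.1}$$
This is a linear ordinary differential equation along the gradient lines of $S$, all of which issue from the origin. Set $b=\nabla(\varrho\sigma^2)/(2\varrho)$.

Between the annuli, $\varrho$ is constant along rays. By scale invariance, on $\{R_k/2\le|x|\le R_{k+1}/2\}$ both $\sigma$ and $\varrho$ are fixed functions of $x/R_k$ that do not depend on the radii. In particular $M_k=\sup_{|x|\le3R_k}|\log\varrho|$ does not depend on them. If the radii are large enough, then all derivatives of $b$ and $\sigma$ are bounded and $|b|+|\sigma-1|\le3\varepsilon$. This suffices, since $\varepsilon$ is arbitrary.

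The operator of the SDE is $\mathcal L=(2\varrho)^{-1}\operatorname{div}(\varrho\sigma^2\nabla)$. We have $\sigma|\nabla S|=1$, and Eq. (5.1) gives $\mathcal LS=(d-1)/(2S)$. Thus $\mathcal L$ acts on functions of $S$ as $\frac12\Delta$ acts on radial functions. Consequently
$$p_t(0,x)=\varrho(x)\,(2\pi t)^{-d/2}e^{-S(x)^2/(2t)}. \tag{5.2}$$
Indeed, the right side solves the forward equation and tends to $\delta_0$. It has mass one by Eq. (5.1) and the coarea formula. Such a solution is unique for bounded smooth elliptic coefficients.

Choose $\ell_k<1/10$ so small that $\{S_k=1\}$ contains at least $c_dk\,\ell_k^{1-d}$ points at mutual distance at least $2\ell_k$. Enlarge the radii so that $M_k+R_k=o(\ell_kR_k^2)$.

Let $\mu$ be the law of $X_T$ for a compactly supported initial distribution. Write $R=R_k$ and $\ell=\ell_k$, and let $x_i$ be the points above, dilated by $R$. By Lemma 4.3(c), the log-density of $\mu$ differs from $\log p_T(0,x)$ by $O(\langle x\rangle)$. Eq. (5.2) then gives, uniformly in $i$,
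$$\log\mu(B(x_i,j))=-\frac{R^2}{2T}+o(\ell R^2),\qquad j=1,2. \tag{5.3}$$

Suppose an $L$-Lipschitz map $g$, with $L\ge1$, carries $N(0,TI_d)$ to $\mu$. For large $k$, Eq. (5.3) with $j=1$ shows that $g^{-1}(B(x_i,1))$ contains a point $z_i$ with $|z_i|\le(1+\ell)R$. The ball $B(z_i,1/L)$ is mapped into $B(x_i,2)$, so the case $j=2$ forces $|z_i|\ge(1-\ell)R$.

The points $z_i$ lie in a shell of width $2\ell R$, at mutual distance at least $\ell R/L$. By volume there are at most $C_dL^d\ell^{1-d}$ of them. Thus $k\le CL^d$ for all large $k$, a contradiction. ∎

### 5.2. A diffusion with no Lipschitz pseudo-reversible pair

*Proof of Theorem 3.3(b).* Let $R_j=10^j$ and $c_j=R_je_1$ for $j\ge1$. Take $b=0$. Let $\sigma$ equal $1/100$ on each ball $B(c_j,R_j/4)$, equal $1$ outside the balls $B(c_j,R_j/3)$, and interpolate by a rescaled smooth profile. Fix a large $j$, and write $R=R_j$ and $\Sigma=\partial B(c_j,R/2)$.

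Each $x\in\Sigma$ can be reached from $0$ by a path of length at most $4R$ that keeps distance at least $1$ from $\{\sigma\ne1\}$. For instance, go to $Re_2/2$, then to $c_j+Re_2/2$, then along $\Sigma$. In the unit tube around this path, $X$ is a Brownian motion. The Cameron–Martin formula gives
$$\mu(B(x,1))\ge c_T\,e^{-8R^2/T},\qquad x\in\Sigma. \tag{5.4}$$

Next take a smooth $\psi$ supported in $B(c_j,R/4)$ and equal to $R$ on $B(c_j,R/8)$, with $|\nabla\psi|\le10$ and $\Delta\psi=O(1/R)$. The process $\psi(X_t)$ starts at $0$, has drift $O(1/R)$, and has quadratic variation at most $T/100$. To reach $R$, its martingale part must exceed $R/2$. The exponential martingale inequality gives
$$\mu(B(c_j,R/8))\le e^{-12R^2/T}. \tag{5.5}$$

Let $L$ bound the Lipschitz constants of $h$ and $g$, and define $r$ by $r^2/2=10R^2/T$. For $x\in\Sigma$, Eq. (5.4) gives $\gamma_m(B(h(x,0),2L))\ge ce^{-8R^2/T}$. Hence $|h(x,0)|\le r$ when $R$ is large. For $|z|\le r$ we have
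$$\mu(B(g(z),L))\ge\gamma_m(B(z,1))\ge ce^{-(r+1)^2/2},$$
so $g(z)\ne c_j$ by Eq. (5.5).

The map $g(h(\cdot,0)):\Sigma\to\mathbb R^d\setminus\{c_j\}$ therefore factors through a ball, and is null-homotopic. If it moved every point by less than $R/2$, it would be homotopic in $\mathbb R^d\setminus\{c_j\}$ to the inclusion of $\Sigma$, which has degree one. So some $x\in\Sigma$ satisfies $|g(h(x,0))-x|\ge R/2\ge|x|/3$. ∎

### 5.3. Neural surrogates and functional inequalities

The first corollary concerns surrogates whose Lipschitz constants stay bounded as they converge. Its positive part covers the ABC flow studied in [1], and Langevin dynamics in six-dimensional phase space with a Lipschitz force.

**Corollary 5.2.** *(a) In classes (E) and (A), for every $0<\varepsilon<\frac12$ there is a ReLU network $g$ with $d+1$ latent inputs such that*
$$W_2\big(\operatorname{Law}g(X_0,Z),\operatorname{Law}X_T\big)\le\varepsilon$$
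*for every initial distribution on $\mathcal D$. It has $O(\varepsilon^{-(2d+1)}\log^{(d+1)/2}(1/\varepsilon))$ weights, and its Lipschitz constant is bounded independently of $\varepsilon$.*

*(b) In the example of Theorem 3.3(a), if $Z\sim\gamma_d$ and $g_n(Z)\to X_T$ in law, then $\operatorname{Lip}g_n\to\infty$.*

*(c) In the example of Theorem 3.3(b), let $Z\sim\gamma_m$, and let $\zeta\sim\gamma_k$ be independent of $X_T$. Suppose that $g_n(Z)\to X_T$ and $h_n(X_T,\zeta)\to Z$ in law, and that $\mathbb E|g_n(h_n(X_T,\zeta))-X_T|^2\to0$. Then $\operatorname{Lip}g_n+\operatorname{Lip}h_n\to\infty$.*

*Proof.* For (a), enlarge $\mathcal D$ to a cube, and clip $z$ to a cube of side $C\sqrt{\log(1/\varepsilon)}$. Interpolate $G$ linearly on the standard triangulation of mesh $c\varepsilon$. This multiplies the Lipschitz constant by a dimensional factor. The interpolant is a ReLU network whose size is proportional to the number of vertices [23]. Using the same $(X_0,Z)$ in $g$ and $G$ gives the $W_2$ bound.

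For (b) and (c), suppose the Lipschitz constants are bounded along a subsequence. Tightness bounds the values at the origin. The Arzelà–Ascoli theorem then gives Lipschitz limits that transport the measures exactly. In (c) these limits satisfy $g(h(x,\zeta))=x$ everywhere, by Fatou's lemma and continuity. Both conclusions contradict Theorem 3.3. ∎

The usual proof of an LSI for a heat kernel requires a lower curvature bound, and hence derivatives of the coefficients [19]. Theorem 3.1 removes this requirement.

**Corollary 5.3.** *In class (D), let $\mu=p_t(x,y)\,dy$ for any $t>0$ and $x$. Let $\mathcal N$ be the standard normal distribution function, and let $E_r$ be the $r$-neighborhood of a Borel set $E$. Then*
$$\operatorname{Ent}_\mu(\phi^2)\le Ct\int|\nabla\phi|^2d\mu,\qquad \mu(E_r)\ge\mathcal N\Big(\mathcal N^{-1}(\mu(E))+\frac r{C\sqrt t}\Big),$$
*with $C$ depending only on $d$ and the ellipticity bounds.*

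*Proof.* Apply the Gaussian logarithmic Sobolev and isoperimetric inequalities [19] to $\phi\circ G$ and $G^{-1}(E)$. ∎

## 6. Conclusion

For the SDEs in classes (E) and (A), one Lipschitz map of the initial state and $d+1$ Gaussian variables reproduces the final law exactly, for every initial distribution. In general neither of the two constraints of a normalizing flow can be added: the latent dimension cannot be lowered to $d$, and the generator cannot be paired with a Lipschitz encoder.

Both obstructions arise in the far tails. They prevent convergence with bounded Lipschitz constants, but they do not prevent a flow from reaching a prescribed accuracy. Our constants depend on $d$, and we have not studied training. It remains open whether $d$ latent variables suffice in class (A), and whether Theorem 3.1 extends to time-dependent multiplicative noise.
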